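\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\Ent}{Ent}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Rl}{\underline{R}}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Bayesian Penalties in Variational Inference:\\ A Characterization by Lower Semicontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \sloppy

\maketitle

\begin{abstract}
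In Variational Inference, the Kullback--Leibler divergence to the prior is often replaced by a hand-made penalty. Wolinski, Charpiat and Ollivier determined when such a penalty still comes from a prior, for translation-invariant families of Schwartz densities with nonvanishing Fourier transform, and for priors with a tempered logarithm. We remove these restrictions. Every penalty has a canonical extension to signed mixtures of the variational family. For a class of families containing theirs, as well as the usual exponential and location-scale families, we prove that the penalty comes from a prior if and only if this extension is lower semicontinuous. The prior is then unique among all densities, and is the limit of the least penalized mixtures. A second criterion holds for every variational family. It involves an auxiliary measure, and we show that no Borel criterion exists in this generality.
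\end{abstract}

\section{Introduction}

Variational Inference (VI) fits a distribution over the parameters $\theta$ of a model. One fixes a family $(\beta_u)_{u \in U}$ of candidate posteriors and minimizes
\begin{align}
\mathcal{L}(u) = -\mathbb{E}_{\theta \sim \beta_u} \ln p_\theta(\mathcal{D}) + r(u), \label{eq:loss}
\end{align}
where $p_\theta(\mathcal{D})$ is the likelihood of the data and $r$ is a penalty. When $r(u) = \KL(\beta_u \| \alpha)$, this amounts to approximating the Bayesian posterior for the prior $\alpha$ \citep{jordan}. We call a penalty $r : U \to \R$ \emph{Bayesian} if there are a probability distribution $\alpha$ and a constant $K$ such that
\begin{align}
\forall u \in U, \qquad r(u) + K = \KL(\beta_u \| \alpha). \label{eq:bayes}
\end{align}

\citet[Theorem 1 and Corollary 1]{wco} solve Eqn.~\eqref{eq:bayes} by Fourier deconvolution. Their family must be invariant under the translations of $\R^N$. Its densities must lie in the Schwartz class, and their Fourier transforms must have no zero. The prior is sought among those whose logarithm is a tempered distribution. This leaves out the Laplace, Student, uniform, Gamma and Dirichlet families, among others. Besides, deconvolution returns a distribution, which need not be a function and may have no exponential (Example~\ref{ex:dirac}).

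\paragraph{What makes a penalty Bayesian?}
Take real weights $a_i$, possibly negative, such that $q = \sum_i a_i \beta_{u_i}$ is a probability density. Cross-entropy is linear in $q$. So, if Eqn.~\eqref{eq:bayes} holds, then $\KL(q \| \alpha) - K$ equals
\begin{align}
R = \sum_i a_i \big[ r(u_i) + \Ent(\beta_{u_i}) \big] - \Ent(q), \label{eq:introR}
\end{align}
where $\Ent$ is the entropy. This expression does not involve $\alpha$, and makes sense for any penalty. We show that $r$ is Bayesian exactly when $R$ is lower semicontinuous: mixtures that converge to $\beta_u$ must not, in the limit, cost less than $r(u)$.

\paragraph{How to find the prior without a Fourier transform?}
It suffices to minimize the convex function $R$. Every minimizing sequence of mixtures converges to the prior, and the optimization gap is exactly the $\KL$-divergence to the prior.

\medskip
The contributions of this paper are the following:
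\begin{enumerate}
\item under an approximation property of the family, if $R$ is bounded below, then its lower semicontinuous envelope is a $\KL$-divergence up to a constant (Theorem~\ref{thm:main}); this gives the criterion above, a formula for the prior, and uniqueness among all densities (Corollary~\ref{cor:main});
\item with no assumption on the family, we give a necessary and sufficient condition and a construction of a prior (Theorem~\ref{thm:general}); we also exhibit a family whose Bayesian penalties form a non-Borel set (Proposition~\ref{prop:borel});
\item we prove the approximation property, for every penalty, in exponential families and the usual location-scale families (Propositions~\ref{prop:exp} and~\ref{prop:locscale}); we also prove it for a class of translation-invariant families that contains the setting of \citet{wco} and allows discontinuities, heavy tails and Fourier zeros (Proposition~\ref{prop:transl});
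\item we find the exact shape parameter at which the $\mathcal{L}^1$ penalty stops being Bayesian for translated Gamma distributions (Proposition~\ref{prop:gamma}), and a closed formula for the only penalty factor that can be Bayesian (Proposition~\ref{prop:factor}).
\end{enumerate}

\paragraph{Outline.}
Earlier work is reviewed in Section~\ref{sec:related}, and the extended penalty is defined in Section~\ref{sec:vi}. Section~\ref{sec:char} contains the two theorems, after a reminder of the tools they need. Specific families are treated in Section~\ref{sec:examples} and the penalty factor in Section~\ref{sec:factor}. Section~\ref{sec:discussion} examines the hypotheses and the limits of the results.

\section{Related Work} \label{sec:related}

For the Maximum A Posteriori (MAP) estimator, a penalty $r$ corresponds to the prior proportional to $e^{-r}$ \citep{mackay}. The correspondence is different for the posterior mean \citep{gribonval}, where it also depends on the noise level \citep{liu}. Generalized VI keeps a given prior and changes the divergence \citep{knoblauch,westerhout}.

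The closest work is that of \citet{wco}, who posed the problem studied here. To our knowledge, theirs is the most general solution so far. They list less regular densities and families without translation invariance as possible extensions, and sketch a version for scale families based on the Mellin transform.

Uniqueness of the prior is a form of statistical completeness. Completeness is classical for exponential families, and was studied for location families by \citet{mattner92,mattner93}. Our verifications in Section~\ref{sec:examples} use the usual tools of that subject, namely Laplace transforms and Wiener's Tauberian theorem. Existence of the prior asks for the range of an integral transform. Such ranges are known for particular kernels, as in the theorem of \citet{widder} on nonnegative solutions of the heat equation.

Several ideas in the proof of Theorem~\ref{thm:main} are borrowed. Step~1 is the argument of \citet{csiszar} and \citet{topsoe} for information projections, applied to a functional that is not yet known to be a divergence. Step~2 extends a positive linear form by domination, as in the classical moment problem \citep{choquet}. The disappearance of a singular measure in Step~4 has a precedent in the Szeg\H{o}--Kolmogorov--Krein theorem \citep[Chap.~4]{hoffman}.

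Finally, Theorem~\ref{thm:general} reduces the problem to a convex program with infinitely many linear constraints. After this reduction, the duality is of the kind established by \citet{leonard} for general entropy functionals; see also \citet{csiszarmatus}. We give a direct proof, which includes the convergence to the prior.

\section{Variational Inference and Signed Mixtures} \label{sec:vi}

The parameter space $\Theta$ is a locally compact, second countable Hausdorff space with a Radon measure $\mathrm{d}\theta$. It may be an open subset of $\R^N$, a sphere or a countable set. We write $C_c$ for the continuous functions with compact support. A function is \emph{a.e.\ continuous} if it has a version that is continuous at almost every point.

Each $\beta_u$ is a probability density with finite entropy, meaning $\int \beta_u |\ln \beta_u| < \infty$. The maps $r$ and $(u,\theta) \mapsto \beta_u(\theta)$ are measurable; this is not needed when only finite mixtures are used. We set
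\begin{align*}
\Ent(f) = -\int f \ln f, \qquad \KL(f \| g) = \int f \ln \frac{f}{g},
\end{align*}
also for nonnegative functions that are not normalized. Removing the singular part of a prior and renormalizing only changes $K$ in Eqn.~\eqref{eq:bayes}. We therefore take priors to be densities.

\paragraph{Mixtures.}
For a signed measure $\rho$ on $U$, let
\begin{gather*}
\beta_\rho = \int \beta_u \, \rho(\mathrm{d}u), \qquad \|\rho\| = \int \omega \dd|\rho|, \\
\text{where} \quad \omega(u) = 1 + |r(u)| + \int \beta_u |\ln \beta_u| .
\end{gather*}
Let $\M_1$ be the space of all $\rho$ such that $\|\rho\| < \infty$ and $\beta_\rho$ is a.e.\ continuous. Let $\M_0$ be the space of finitely supported $\rho$. Our densities $\beta_u$ will be a.e.\ continuous, so that $\M_0 \subset \M_1$. We fix $\M = \M_0$ or $\M = \M_1$, and put
\begin{align*}
\Pc = \{ \rho \in \M : \beta_\rho \geq 0 \text{ a.e.},\ \rho(U) = 1 \}.
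\end{align*}

\paragraph{Extended penalty.}
For $\rho \in \Pc$ we define, as in Eqn.~\eqref{eq:introR},
\begin{align*}
R(\rho) = \int \big[ r(u) + \Ent(\beta_u) \big] \, \rho(\mathrm{d}u) - \Ent(\beta_\rho).
\end{align*}
Since $\beta_\rho \leq \beta_{|\rho|}$, Jensen's inequality for $x \ln^+ x$ gives $\int \beta_\rho \ln^+ \beta_\rho < \infty$. So $R$ is a well-defined convex function with values in $[-\infty, \infty)$, and $R(\delta_u) = r(u)$. Its \emph{lower semicontinuous envelope} is defined on all probability densities $q$ by
\begin{align*}
\Rl(q) = \lim_{\epsilon \downarrow 0} \, \inf \{ R(\rho) : \rho \in \Pc,\ \|\beta_\rho - q\|_1 < \epsilon \}.
\end{align*}
It is lower semicontinuous in $L^1$, and $\Rl(\beta_u) \leq r(u)$.

\section{Characterization of Bayesian Penalties} \label{sec:char}

We first identify the envelope $\Rl$ (Theorem~\ref{thm:main}), and then deduce the characterization (Corollary~\ref{cor:main}). Families that do not satisfy our assumption are treated in Section~\ref{sec:general}.

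\subsection{Reminder on Entropy and Tauberian Theory} \label{sec:reminder}

\paragraph{Entropy inequalities.}
On probability densities, $\KL$ is jointly lower semicontinuous in $L^1$ and satisfies Pinsker's inequality $\KL(q \| q') \geq \frac12 \|q - q'\|_1^2$. For nonnegative integrable functions, the log-sum inequality reads
\begin{align*}
\KL(f + f' \| g + g') \leq \KL(f \| g) + \KL(f' \| g').
\end{align*}
If $q$ and $q'$ have finite entropy and $q_t = tq + (1-t)q'$ with $0<t<1$, then
\begin{align}
\Ent(q_t) - t \Ent(q) - (1-t) \Ent(q') = t \, \KL(q \| q_t) + (1-t) \, \KL(q' \| q_t). \label{eq:comp}
\end{align}

\paragraph{Dominated convergence.}
We also use this theorem with varying bounds: if $f_n \to f$ a.e., $|f_n| \leq g_n$ and $(g_n)$ converges in $L^1$, then $f_n \to f$ in $L^1$.

\paragraph{Weighted Tauberian theorem.}
For $s \geq 0$, let $L^1_s$ be the convolution algebra on $\R^N$ with norm $\int |f(x)| (1 + |x|)^s \dd x$. If the Fourier transforms $\F f_i$ of a family $(f_i)$ in $L^1_s$ have no common zero, then the finite sums $\sum_j g_j * f_{i_j}$ with $g_j \in L^1_s$ are dense in $L^1_s$ \citep{beurling,domar,reiter}.

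\subsection{Main Results} \label{sec:main}

Our assumption says that mixtures approximate test functions, with an error that lies below a small positive mixture.

\begin{assumption} \label{assum}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Each $\beta_u$ is a.e.\ continuous and has finite entropy. \label{cond:a}
\item For all $\varphi \in C_c$ and $\epsilon > 0$, there are $\rho, \tau \in \M$ with $\tau \geq 0$, $\|\tau\| \leq \epsilon$ and $|\varphi - \beta_\rho| \leq \beta_\tau$ a.e. \label{cond:b}
\end{enumerate}
\end{assumption}

\begin{theorem} \label{thm:main}
Under Assumption~\ref{assum}, let $K = -\inf_{\Pc} R$. If $K = +\infty$, then $\Rl(\beta_u) = -\infty$ for all $u$. If $K < +\infty$, there is a unique probability density $\alpha$ such that, for every probability density $q$,
\begin{align}
\Rl(q) + K = \KL(q \| \alpha). \label{eq:main}
\end{align}
Moreover, for every sequence $(\rho_n)$ in $\Pc$ such that $R(\rho_n) \to \inf_{\Pc} R$,
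\begin{align}
\alpha = \lim_{n \to \infty} \beta_{\rho_n} \quad \text{in } L^1. \label{eq:formula}
\end{align}
\end{theorem}

The proof uses the following lemma.

\begin{lemma} \label{lem}
Let $\alpha$ be any probability density and $K$ any real number such that
\begin{align*}
\Delta(u) := r(u) + K - \KL(\beta_u \| \alpha) \geq 0 \quad \text{for all } u.
\end{align*}
Then $\Delta(u)$, $\int \beta_u |\ln (\beta_u/\alpha)|$ and $\int \beta_u |\ln \alpha|$ are at most $(|K| + 2)\, \omega(u)$. Writing $\Delta(\rho) = \int \Delta \dd\rho$, we have
\begin{align}
\forall \rho \in \Pc, \qquad R(\rho) + K = \KL(\beta_\rho \| \alpha) + \Delta(\rho). \label{eq:defect}
\end{align}
\end{lemma}

\begin{proof}
We have $0 \leq \KL(\beta_u \| \alpha) \leq |r(u)| + |K|$ and $\int \beta_u \ln^+(\alpha/\beta_u) \leq \int \alpha = 1$. Hence $\int \beta_u |\ln(\beta_u/\alpha)| \leq |r(u)| + |K| + 2$, and the three bounds follow. By Fubini's theorem, we may then integrate the identity
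\begin{align*}
r(u) + \Ent(\beta_u) + K = -\int \beta_u \ln \alpha + \Delta(u)
\end{align*}
against $\rho$. Subtracting $\Ent(\beta_\rho)$ gives Eqn.~\eqref{eq:defect}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $K = +\infty$, choose $\rho_n \in \Pc$ with $R(\rho_n) \leq -n^2$. The mixtures given by $(1 - \frac1n)\delta_u + \frac1n \rho_n$ converge to $\beta_u$, and by convexity their extended penalty tends to $-\infty$.

Now let $K < +\infty$. Then $\Ent(\beta_\rho)$ is finite for all $\rho \in \Pc$. Below, $C$ denotes constants that depend only on $K$.

\emph{Step 1: the density $\alpha$ and the lower bound.}
Let $\rho, \rho' \in \Pc$, $q = \beta_\rho$ and $q' = \beta_{\rho'}$. From Eqn.~\eqref{eq:comp} and $R(t\rho + (1-t)\rho') \geq -K$, we get
\begin{align}
t \, [R(\rho) + K] + (1-t) [R(\rho') + K] \geq t \, \KL(q \| q_t) + (1-t) \, \KL(q' \| q_t). \label{eq:convex}
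\end{align}
With $t = 1/2$, Pinsker's inequality gives $R(\rho) + R(\rho') + 2K \geq \frac14 \|q - q'\|_1^2$. So the mixtures along all minimizing sequences converge in $L^1$ to one probability density $\alpha$.

Fix such a sequence $(\rho_n)$. Apply Eqn.~\eqref{eq:convex} with $\rho' = \rho_n$ and $t = t_n$, where $t_n \to 0$ and $(R(\rho_n) + K)/t_n \to 0$. Dividing by $t_n$ and using the lower semicontinuity of $\KL$, we obtain
\begin{align}
\forall \rho \in \Pc, \qquad R(\rho) + K \geq \KL(\beta_\rho \| \alpha). \label{eq:lower}
\end{align}
By lower semicontinuity again, $\Rl(q) + K \geq \KL(q \| \alpha)$ for all $q$.

\emph{Step 2: the defect defines a singular measure.}
By Eqn.~\eqref{eq:lower} with $\rho = \delta_u$, Lemma~\ref{lem} applies. Condition~\ref{cond:b} gives $|\varphi| \leq \beta_{|\rho| + \tau}$, so $\ln \alpha$ is locally integrable. In particular, $\alpha > 0$ a.e.

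The form $\Delta$ is linear on $\M$, and $|\Delta(\rho)| \leq C\|\rho\|$. By Eqns.~\eqref{eq:defect} and~\eqref{eq:lower}, it is nonnegative on $\Pc$ and $\Delta(\rho_n) \to 0$. Normalizing $\rho + \epsilon \delta_u$ and letting $\epsilon \to 0$, we deduce that for all $\rho \in \M$,
\begin{align}
\beta_\rho \geq 0 \text{ a.e.} \quad \Longrightarrow \quad \Delta(\rho) \geq 0. \label{eq:pos}
\end{align}

Given $\varphi \in C_c$, Condition~\ref{cond:b} provides $\xi_j, \tau_j \in \M$ with
\begin{align}
|\varphi - \beta_{\xi_j}| \leq \beta_{\tau_j}, \qquad \tau_j \geq 0, \qquad \|\tau_j\| \to 0. \label{eq:approx}
\end{align}
As $|\beta_{\xi_i} - \beta_{\xi_j}| \leq \beta_{\tau_i + \tau_j}$, Eqn.~\eqref{eq:pos} gives $|\Delta(\xi_i) - \Delta(\xi_j)| \leq C(\|\tau_i\| + \|\tau_j\|)$. So $\lim_j \Delta(\xi_j)$ exists, does not depend on the choices made, and is linear in $\varphi$. It is nonnegative if $\varphi \geq 0$, because then $\beta_{\xi_j + \tau_j} \geq 0$. By the Riesz representation theorem, it equals $\int \varphi \dd m$ for a positive Radon measure $m$. Applying Eqn.~\eqref{eq:pos} to $\rho - \xi_j + \tau_j$, we also get
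\begin{align}
\beta_\rho \geq \varphi \text{ a.e.} \quad \Longrightarrow \quad \Delta(\rho) \geq \int \varphi \dd m. \label{eq:dom}
\end{align}

Let $m'$ be the density of the absolutely continuous part of $m$. Since $\beta_{\rho_n}$ is a.e.\ continuous, it coincides a.e.\ with a nonnegative lower semicontinuous function, that is, with an increasing limit of nonnegative functions in $C_c$. So Eqn.~\eqref{eq:dom} yields $\int \beta_{\rho_n} m' \leq \Delta(\rho_n)$. Fatou's lemma along a subsequence gives $\int \alpha m' = 0$. Since $\alpha > 0$ a.e., the measure $m$ is singular.

\emph{Step 3: upper bound on $C_c$.}
Let $\varphi \in C_c$ be a probability density. Take $\xi_j, \tau_j$ as in Eqn.~\eqref{eq:approx}, with $\tau_j \neq 0$ (add $\delta_u/j$ if necessary). Then
\begin{align*}
f_j := \beta_{\xi_j + \tau_j} = \varphi + e_j, \qquad 0 \leq e_j \leq 2\beta_{\tau_j}.
\end{align*}
Thus $f_j \to \varphi$ in $L^1$ and $z_j := \int f_j \to 1$. Put $t_j = 2\tau_j(U)$, which tends to $0$. For large $j$, the log-sum inequality and Jensen's inequality for $x \ln^+ x$ give
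\begin{align*}
\KL(f_j \| \alpha) &\leq \KL(\varphi \| (1 - t_j)\alpha) + \int 2\beta_{\tau_j} \ln^+ \frac{2\beta_{\tau_j}}{t_j \alpha} \\
&\leq \KL(\varphi \| \alpha) - \ln(1 - t_j) + 2 \int \Big( \int \beta_u \ln^+ \frac{\beta_u}{\alpha} \Big) \tau_j(\mathrm{d}u).
\end{align*}
By Lemma~\ref{lem}, the last term is at most $C\|\tau_j\|$. Now $(\xi_j + \tau_j)/z_j \in \Pc$, and $\KL(f_j/z_j \| \alpha) = \KL(f_j \| \alpha)/z_j - \ln z_j$. Passing to the limit in Eqn.~\eqref{eq:defect}, we obtain
\begin{align}
\Rl(\varphi) + K \leq \KL(\varphi \| \alpha) + \int \varphi \dd m. \label{eq:upper}
\end{align}

\emph{Step 4: removing $m$.}
Let $q$ be a bounded probability density with compact support. Since $m$ is singular, we can choose a version of $q$ that vanishes $m$-a.e. By density of $C_c$ in $L^1(\mathrm{d}\theta + m)$ and truncation, $q$ is the $(\mathrm{d}\theta + m)$-a.e.\ limit of uniformly bounded nonnegative $\varphi_j \in C_c$, all supported in one compact set. As $\ln \alpha$ is locally integrable, dominated convergence gives
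\begin{align*}
\|\varphi_j - q\|_1 \to 0, \qquad \KL(\varphi_j \| \alpha) \to \KL(q \| \alpha), \qquad \int \varphi_j \dd m \to 0.
\end{align*}
These limits persist after normalizing $\varphi_j$. By Eqn.~\eqref{eq:upper} and the lower semicontinuity of $\Rl$, we get $\Rl(q) + K \leq \KL(q \| \alpha)$.

Finally, let $q$ be any density with $\KL(q \| \alpha) < \infty$, and let $(\Theta_j)$ be an exhaustion of $\Theta$ by compact sets. The normalized restrictions of $q$ to $\Theta_j \cap \{q \leq j\}$ converge to $q$, and their divergences converge to $\KL(q \| \alpha)$. So the upper bound holds for $q$. This proves Eqn.~\eqref{eq:main}, which identifies $\alpha$ as the only minimizer of $\Rl$.
\end{proof}

\paragraph{From the envelope to the penalty.}
Theorem~\ref{thm:main} attaches a prior to every penalty whose extension is bounded below. It remains to say when this prior gives back the penalty.

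\begin{corollary} \label{cor:main}
Under Assumption~\ref{assum}, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $r$ is Bayesian; \label{cond:i}
\item $\liminf_n R(\rho_n) \geq r(u)$ whenever $u \in U$, $\rho_n \in \Pc$ and $\beta_{\rho_n} \to \beta_u$ in $L^1$. \label{cond:ii}
\end{enumerate}
In this case, the pair $(\alpha, K)$ of Theorem~\ref{thm:main} is the only solution of Eqn.~\eqref{eq:bayes} among all probability densities and constants, and
\begin{align}
\forall \rho \in \Pc, \qquad \KL(\beta_\rho \| \alpha) = R(\rho) - \inf_{\Pc} R. \label{eq:gap}
\end{align}
\end{corollary}

\begin{proof}
Condition~\ref{cond:ii} means that $\Rl(\beta_u) = r(u)$ for all $u$. By Theorem~\ref{thm:main}, it implies that $K$ is finite and that $(\alpha, K)$ solves Eqn.~\eqref{eq:bayes}. Then Eqn.~\eqref{eq:gap} is Eqn.~\eqref{eq:defect} with $\Delta = 0$.

Conversely, let $(\alpha', K')$ solve Eqn.~\eqref{eq:bayes}. Lemma~\ref{lem} gives $R(\rho) + K' = \KL(\beta_\rho \| \alpha')$ on $\Pc$, and \ref{cond:ii} follows from the lower semicontinuity of $\KL$.

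For uniqueness, let $h = \ln(\alpha'/\alpha) + K' - K$. Then $\int h \beta_u = 0$ for all $u$, and Lemma~\ref{lem} gives $\int |h| \beta_u \leq C\omega(u)$ for some constant $C$. By Condition~\ref{cond:b}, $h$ is locally integrable and $|\int h \varphi| \leq \int |h| \beta_\tau \leq C\epsilon$ for all $\varphi \in C_c$ and $\epsilon > 0$. So $h = 0$ a.e. Both densities have mass $1$, hence $K' = K$ and $\alpha' = \alpha$.
\end{proof}

\begin{remark}
Condition~\ref{cond:b} passes from a subfamily to the whole family. So the results of Section~\ref{sec:examples} also cover richer families satisfying Condition~\ref{cond:a}, such as Gaussian mixtures, or normalizing flows that contain the translates of a Gaussian.
\end{remark}

\subsection{Arbitrary Variational Families} \label{sec:general}

In this section only, $\Theta$ is any measurable space, $(\beta_u)_{u \in U}$ is any nonempty family of probability measures, and $r : U \to \R$ is any function. Setting $\pi = e^K \alpha$, the penalty is Bayesian if and only if $r(u) = \KL(\beta_u \| \pi)$ for some finite measure $\pi$ and all $u$.

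There may now be too few nonnegative mixtures. We therefore allow all finite mixtures and clip them from below. Call \emph{floor} a finite positive measure $\gamma$ such that $\KL(\beta_u \| \gamma) < \infty$ for all $u$. For $t \in \R$, let
\begin{align*}
\bar t = \max(t, 1), \qquad \psi(t) = t \ln \bar t - \bar t.
\end{align*}
The function $\psi$ is convex, with $\psi'(t) = \ln \bar t$. For $\rho \in \M_0$, write $b_\rho = \mathrm{d}\beta_\rho / \mathrm{d}\gamma$ and $b_u = b_{\delta_u}$, and define
\begin{align*}
J_\gamma(\rho) = \int \kappa \dd\rho + \int \psi(b_\rho) \dd\gamma, \qquad \kappa(u) = r(u) - \KL(\beta_u \| \gamma).
\end{align*}
This is finite, because each $b_u \ln^+ b_u$ is $\gamma$-integrable.

\begin{theorem} \label{thm:general}
For every floor $\gamma$, the following are equivalent:
\begin{enumerate}[label=(\arabic*)]
\item there is a finite measure $\pi \geq \gamma$ such that $r(u) = \KL(\beta_u \| \pi)$ for all $u$; \label{cond:1}
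\item $Z := -\inf_{\M_0} J_\gamma$ is finite. \label{cond:2}
\end{enumerate}
In this case, \ref{cond:1} has a unique solution $\pi$ of least mass. Its mass is $Z$, and $\max(\beta_{\rho_n}, \gamma) \to \pi$ in total variation for every minimizing sequence $(\rho_n)$ of $J_\gamma$.

Consequently, $r$ is Bayesian if and only if $J_\gamma$ is bounded below for some floor $\gamma$. One can then take $\alpha = \pi/Z$ and $K = \ln Z$.
\end{theorem}

\begin{proof}
For $t \in \R$ and $g \geq 1$, using $\psi(t) = \psi(\bar t)$, $t \leq \bar t$ and $\ln x \leq x - 1$, we have
\begin{align}
\psi(t) - t \ln g + g \geq \bar t \ln(\bar t/g) - \bar t + g \geq \big(\sqrt{\bar t} - \sqrt g\big)^2. \label{eq:hell}
\end{align}
Write $g_\rho = \max(b_\rho, 1)$. Norms in this proof are those of $L^2(\gamma)$.

Suppose that $\pi$ satisfies \ref{cond:1}. Let $g \geq 1$ be the density of its absolutely continuous part with respect to $\gamma$. Then $\kappa(u) = -\int b_u \ln g \dd\gamma$, so Eqn.~\eqref{eq:hell} gives
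\begin{align}
J_\gamma(\rho) + \int g \dd\gamma \geq \|\sqrt{g_\rho} - \sqrt g\|^2. \label{eq:nec}
\end{align}
Hence $Z \leq \int g \dd\gamma \leq \pi(\Theta)$.

Conversely, suppose $Z < \infty$. Given $\rho$ and $\rho'$, apply Eqn.~\eqref{eq:hell} to $b_\rho$ and to $b_{\rho'}$ with $g = g_{(\rho + \rho')/2}$. Adding the two inequalities gives
\begin{align*}
J_\gamma(\rho) + J_\gamma(\rho') - 2 J_\gamma\Big(\frac{\rho + \rho'}{2}\Big) \geq \frac12 \|\sqrt{g_\rho} - \sqrt{g_{\rho'}}\|^2.
\end{align*}
So, along a minimizing sequence, $g_n := g_{\rho_n}$ converges in $L^1(\gamma)$ to some $g \geq 1$. We show that $\pi = g\gamma$ satisfies \ref{cond:1}.

Fix $u$ and $t \neq 0$. For all $x \in \R$ and $b \geq 0$,
\begin{align*}
\psi(x + tb) - \psi(x) \leq tb \, \psi'(x + tb) \leq tb \, \psi'(\bar x + tb).
\end{align*}
The first inequality is convexity. The second holds by monotonicity if $t > 0$, and is an equality if $t < 0$. Moreover,
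\begin{align*}
0 \leq b_u \psi'(g_n + t b_u) \leq b_u \ln^+ b_u + g_n + |t| b_u.
\end{align*}
Since $\liminf_n [J_\gamma(\rho_n + t\delta_u) - J_\gamma(\rho_n)] \geq 0$, dominated convergence along a subsequence gives
\begin{align*}
t \Big[ \kappa(u) + \int b_u \psi'(g + t b_u) \dd\gamma \Big] \geq 0.
\end{align*}
Divide by $|t|$ and let $t \to 0$ from each side. We find $\kappa(u) + \int b_u \ln g \dd\gamma = 0$, which is $r(u) = \KL(\beta_u \| \pi)$.

Next we compute the mass. For $0 < \lambda < 1$, convexity and the identity $\psi(x) - x\psi'(x) = -\bar x$ give
\begin{align*}
\psi(\lambda t) - \lambda \psi(t) \leq -(1 - \lambda) \max(\lambda t, 1) \leq -\lambda(1 - \lambda) \bar t.
\end{align*}
Thus $-Z \leq J_\gamma(\lambda \rho_n) \leq \lambda J_\gamma(\rho_n) - \lambda(1 - \lambda) \int g_n \dd\gamma$. Letting $n \to \infty$ and then $\lambda \to 1$, we get $\pi(\Theta) \leq Z$, so $\pi(\Theta) = Z$. Any other solution of mass $Z$ has no singular part, and equals $\pi$ by Eqn.~\eqref{eq:nec} applied to $\rho_n$.

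For the last assertion, note that if Eqn.~\eqref{eq:bayes} holds, then $\gamma = e^K \alpha$ is a floor satisfying \ref{cond:1}.
\end{proof}

One would prefer a test that does not quantify over floors. The next result rules out every test built from countably many limits, suprema and infima of continuous functions of the values of $r$.

\begin{proposition} \label{prop:borel}
There is a countable family $(\beta_u)_{u \in U}$ of distributions of finite entropy on a countable set, whose Bayesian penalties form a non-Borel subset of $\R^U$.
\end{proposition}

\begin{proof}
Let $S$ be the set of nonempty finite sequences of natural numbers, and write $sn$ for $s$ followed by $n$. Enumerate $S$, and give its $j$-th element $s$ the weight $p_s = 2^{-j}$. Let $\Theta = S \times \{0,1\}$ and $\gamma(s,i) = p_s$. The family consists of the normalized restrictions $\beta_F$ of $\gamma$ to the following sets $F$, for $s \in S$ and $k \in \mathbb{N}$:
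\begin{gather*}
A_s = \{(s,0), (s,1)\}, \qquad B_s = \{(s,1)\} \cup \{(sn,0) : n \in \mathbb{N}\}, \\
C_k = \{((k),0)\}.
\end{gather*}
Let $T$ be a tree on $\mathbb{N}$. Put $x_s = 1$ if $s$ without its first term belongs to $T$, and $x_s = 0$ otherwise. Put $x(A_s) = x(B_s) = x_s$ and $x(C_k) = 1$, and define
\begin{align*}
r_T(F) = -\ln \gamma(F) + x(F)/\gamma(F).
\end{align*}
The map $T \mapsto r_T$ is continuous, and the trees with an infinite branch form a non-Borel set \citep[Theorem 27.1]{kechris}. So it suffices to show that $r_T$ is Bayesian exactly when $T$ has an infinite branch.

A measure $\pi$ representing $r_T$ must charge every point. Write it as $\pi = \gamma e^{-z/\gamma}$ with $z : \Theta \to \R$. The equation $r_T(F) = \KL(\beta_F \| \pi)$ becomes $\sum_{\theta \in F} z(\theta) = x(F)$, with absolute convergence. Together, these equations are equivalent to
\begin{align}
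z(s,0) + z(s,1) = x_s, \qquad z(s,0) = \sum_n z(sn,0), \qquad z((k),0) = 1. \label{eq:flow}
\end{align}

Suppose that $T$ has an infinite branch. Let $z(s,0) = 1$ if $s$ without its first term lies on this branch, and $z(s,0) = 0$ otherwise. Let $z(s,1) = x_s - z(s,0)$. Then Eqn.~\eqref{eq:flow} holds and $z \geq 0$, so $\pi$ is finite.

Conversely, suppose that Eqn.~\eqref{eq:flow} holds and $\pi(\Theta) \leq M$, with $M \geq 1$. Then $z(s,1) \geq -\eta_s$, where $\eta_s = p_s \ln(M/p_s)$ is nonnegative and summable. So $z(s,0) \leq x_s + \eta_s$. Let $H_s$ be the sum of $\eta$ over $s$ and all its extensions. If $z(s,0) > H_s$, then $x_s = 1$, and $z(sn,0) > H_{sn}$ for some $n$. For large $k$ we have $z((k),0) = 1 > H_{(k)}$. Starting from such a $k$ and iterating, we build an infinite branch of $T$.
\end{proof}

\section{Examples} \label{sec:examples}

We now check Assumption~\ref{assum} for the families used in practice. In short:
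\begin{itemize}
\item for exponential families, finite mixtures suffice, and lower semicontinuity needs to be checked at a single point (Section~\ref{sec:exp});
\item for the usual location-scale families, finite mixtures suffice as well (Section~\ref{sec:locscale});
\item for translation-invariant families, smoothness plays no role, and only the Fourier zeros common to all shapes matter (Section~\ref{sec:transl});
\item the $\mathcal{L}^1$ penalty can be Bayesian for a non-smooth family (Section~\ref{sec:gamma}).
\end{itemize}

\subsection{Exponential Family with Arbitrary Penalty} \label{sec:exp}

Let $U \subset \R^d$ be open and nonempty, and consider densities of finite entropy
\begin{align*}
\beta_u(\theta) = h(\theta) \exp\big( u \cdot T(\theta) - \Lambda(u) \big),
\end{align*}
where $h$ is continuous and positive, and $T : \Theta \to \R^d$ is a homeomorphism onto its image. This includes Gaussians with fixed, diagonal or full covariance, and the Gamma, Beta, Dirichlet, Wishart and von Mises--Fisher families.

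\begin{proposition} \label{prop:exp}
For every penalty $r$, Assumption~\ref{assum} holds with $\M = \M_0$. Moreover, given any $u_0 \in U$, the penalty is Bayesian if and only if $\Rl(\beta_{u_0}) = r(u_0)$.
\end{proposition}

\begin{proof}
Choose $\eta > 0$ with $u_0 + [-\eta, \eta]^d \subset U$, and let $W(t) = \prod_i \cosh(\eta t_i)$. Then $\beta_{u_0} \cdot (W \circ T) = \beta_{\tau_0}$ for a positive measure $\tau_0$ on the vertices of this cube.

The functions $e^{\zeta \cdot t}/W(t)$, for $\zeta \in (-\eta, \eta)^d$, span a dense subspace of $C_0(\R^d)$. Indeed, if a finite signed measure $\lambda$ annihilates them, then the Laplace transform of $\lambda/W$ vanishes near $0$, so $\lambda = 0$.

Let $\varphi \in C_c$. The set $T(\Theta)$ is locally compact, hence open in its closure. So, by extension by zero and Tietze's theorem, $\varphi/\beta_{\tau_0} = G \circ T$ for some $G \in C_c(\R^d)$. Approximating $G$ uniformly and multiplying by $\beta_{\tau_0}$, we find $\rho \in \M_0$ with $|\varphi - \beta_\rho| \leq \epsilon \beta_{\tau_0}$. Since $\tau_0$ is fixed, Condition~\ref{cond:b} follows.

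Suppose now that $\Rl(\beta_{u_0}) = r(u_0)$. In the notation of the proof of Theorem~\ref{thm:main}, $K$ is finite and $\Delta(u_0) = 0$. As $U$ is open, each $v \in U$ can be written $(1-t)u_0 + tu$ with $u \in U$ and $0 < t < 1$. Then $\beta_v$ is proportional to $\beta_{u_0}^{1-t} \beta_u^t$. By Young's inequality, $\beta_v \leq \epsilon \beta_u + C_\epsilon \beta_{u_0}$ for every $\epsilon > 0$. Eqn.~\eqref{eq:pos} gives $0 \leq \Delta(v) \leq \epsilon \Delta(u)$. So $\Delta = 0$ and $r$ is Bayesian. The converse is part of Corollary~\ref{cor:main}.
\end{proof}

\subsection{Location-Scale Family with Arbitrary Penalty} \label{sec:locscale}

Let $\beta$ be a bounded density on $\R$, continuous at almost every point. Assume that, for some $\eta, x_0 > 0$, both functions $x^{1+\eta} \beta(\pm x)$ are nonincreasing on $[x_0, \infty)$. The Laplace, logistic, Student, Cauchy and uniform densities qualify. Consider
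\begin{align*}
\beta_{\mu,\sigma}(\theta) = \prod_{i=1}^N \frac{1}{\sigma_i} \beta\Big( \frac{\theta_i - \mu_i}{\sigma_i} \Big), \qquad \mu \in \R^N, \quad \sigma \in (0,\infty)^N.
\end{align*}

\begin{proposition} \label{prop:locscale}
For every penalty $r$, Assumption~\ref{assum} holds with $\M = \M_0$.
\end{proposition}

\begin{proof}
The entropy is finite because $\beta$ is bounded and $O(|x|^{-1-\eta})$.

Let first $N = 1$ and $L \geq x_0$. Since $\beta$ is bounded away from $0$ on some interval, there is a finite positive mixture $w$ with $w \geq 1$ on $[-2L, 2L]$ and $w(\theta) \geq \beta(\theta/2)$ on $\R$. For $\varphi \in C_c$ supported in $[-L,L]$ and $h, \sigma \in (0,1]$, put
\begin{align*}
f = \sum_{j \in \mathbb{Z}} h \, \varphi(jh) \, \beta_{jh, \sigma}.
\end{align*}
If $|\theta| \geq 2L$ and $|jh| \leq L$, then $(\theta - jh)/\sigma$ has the sign of $\theta$ and modulus at least $|\theta|/(2\sigma)$. The tail condition therefore gives
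\begin{align*}
|f(\theta)| \leq (2L+1) \|\varphi\|_\infty \, \sigma^\eta \, w(\theta) \quad \text{for } |\theta| \geq 2L.
\end{align*}
On $[-2L,2L]$, the Riemann sum $f$ converges uniformly to $\varphi * \beta_{0,\sigma}$ as $h \to 0$, because $\varphi$ is uniformly continuous and $\beta$ is locally Riemann integrable. Also, $\varphi * \beta_{0,\sigma} \to \varphi$ uniformly as $\sigma \to 0$. Choosing $\sigma$ and then $h$ small, we obtain $|\varphi - f| \leq \epsilon w$ on $\R$.

For general $N$, multiply these approximations. A tensor product of functions supported in $[-L,L]$ is then approximated within $\epsilon w^{\otimes N}$, for any $\epsilon > 0$. Sums of such products approximate uniformly every $\varphi \in C_c((-L,L)^N)$, and $w^{\otimes N} \geq 1$ on $[-L,L]^N$. As $w^{\otimes N}$ is a finite positive mixture that does not depend on $\epsilon$, Condition~\ref{cond:b} holds.
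\end{proof}

\subsection{Translation-Invariant Family with Polynomially Bounded Penalty} \label{sec:transl}

Let $\beta_{\mu,\nu} = \beta_{0,\nu}(\cdot - \mu)$, with $\mu \in \R^N$, be a family satisfying Condition~\ref{cond:a}. We call $\nu$ the shape and write the penalty $r_\nu(\mu)$. For a fixed $s \geq 0$, we consider the growth condition
\begin{align}
\int (1 + |\theta|)^s \beta_{0,\nu}(\theta) \dd\theta < \infty, \qquad \sup_\mu \frac{|r_\nu(\mu)|}{(1 + |\mu|)^s} < \infty. \label{eq:G} \tag{G}
\end{align}

\begin{proposition} \label{prop:transl}
If the functions $\F\beta_{0,\nu}$, for the shapes $\nu$ satisfying \eqref{eq:G}, have no common zero, then Assumption~\ref{assum} holds with $\M = \M_1$. If instead all the functions $\F\beta_{0,\nu}$ have a common zero, then every Bayesian penalty has infinitely many priors.
\end{proposition}

\begin{proof}
Fix $\varphi \in C_c$ and a shape $\nu_0$ satisfying \eqref{eq:G}. Choose a nonnegative $\chi \in C_c$ such that $\chi * \beta_{0,\nu_0} \geq 1$ within distance $1$ of the support of $\varphi$; it suffices that $\chi = 2$ on a large ball.

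Given $\epsilon > 0$, take a probability density $p$ supported in the unit ball, with $\|\varphi - \varphi * p\|_\infty \leq \epsilon$. The weighted Tauberian theorem provides finitely many real $g_j \in L^1_s$ and shapes $\nu_j$ satisfying \eqref{eq:G}, such that $e = p - \sum_j g_j * \beta_{0,\nu_j}$ has norm at most $\epsilon$ in $L^1_s$. Define
\begin{align*}
\rho &= \sum_j (\varphi * g_j)(\mu) \dd\mu \otimes \delta_{\nu_j}, &
\tau &= \big( \epsilon \chi + \|\varphi\|_\infty \, \chi * |e| \big)(\mu) \dd\mu \otimes \delta_{\nu_0}.
\end{align*}
Then $|\varphi - \beta_\rho| \leq |\varphi - \varphi * p| + |\varphi| * |e| \leq \beta_\tau$. Both mixtures are continuous, being convolutions of a function in $C_c$ with an integrable function. By \eqref{eq:G}, $\|\rho\| < \infty$ and $\|\tau\| \leq C\epsilon$, with $C$ independent of $\epsilon$.

If $\xi$ is a zero of every $\F\beta_{0,\nu}$, then $\xi \neq 0$ and $\cos(\xi \cdot \theta)$ has mean zero under every $\beta_{\mu,\nu}$. So the priors proportional to $\alpha(\theta) e^{t \cos(\xi \cdot \theta)}$, for $t \in \R$, give the same penalty up to a constant.
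\end{proof}

For instance, the rescalings $\sigma^{-N}\beta(\cdot/\sigma)$ of any density $\beta$ have no common Fourier zero, since $\F\beta(\sigma\xi) \to 1$ as $\sigma \to 0$. In this case, the prior is a limit of MAP priors.

\begin{corollary} \label{cor:tempered}
Let $r$ be Bayesian with prior $\alpha$, and let \eqref{eq:G} hold for one shape $\nu$. Then $\ln \alpha$ is a tempered distribution. If moreover the shapes are the rescalings $\beta_{0,\sigma} = \sigma^{-N}\beta(\cdot/\sigma)$, $\sigma > 0$, of one density, then
\begin{align*}
\alpha = \lim_{\sigma \to 0} \frac{e^{-r_\sigma}}{\int e^{-r_\sigma}} \quad \text{in } L^1.
\end{align*}
\end{corollary}

\begin{proof}
Let $V = -\ln \alpha$. By Lemma~\ref{lem}, $\int |V| \beta_{\mu,\nu} \leq C(1 + |\mu|)^s$. Integrate this against $\chi(\mu - x) \dd\mu$, where $\chi \in C_c$ is nonnegative and $\chi * \beta_{0,\nu} \geq 1$ on the unit ball. We get
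\begin{align}
\int_{|\theta - x| \leq 1} |V(\theta)| \dd\theta \leq C'(1 + |x|)^s, \label{eq:growth}
\end{align}
so $V$ is tempered.

In the second case, $r_\sigma$ differs by a constant from $V_\sigma = \int V(\cdot + \sigma y) \beta(y) \dd y$. Eqn.~\eqref{eq:growth}, the continuity of translations in $L^1_{\mathrm{loc}}$ and dominated convergence in $y$ show that $V_\sigma \to V$ in $L^1_{\mathrm{loc}}$. By Jensen's inequality, $e^{-V_\sigma} \leq \int \alpha(\cdot + \sigma y) \beta(y) \dd y$, and this bound converges to $\alpha$ in $L^1$. Dominated convergence along a.e.\ convergent subsequences gives $e^{-V_\sigma} \to \alpha$ in $L^1$.
\end{proof}

\paragraph{Comparison with Fourier deconvolution.}
Under the hypotheses of \citet[Theorem 1]{wco}, $r_\nu$ is the convolution of a tempered distribution with a Schwartz function. It is therefore polynomially bounded, and Proposition~\ref{prop:transl} applies with any single shape. So Corollary~\ref{cor:main} covers all their families and penalties. By Corollary~\ref{cor:tempered}, their restriction on the prior is automatically satisfied, and Eqn.~\eqref{eq:formula} returns the same prior as their formula whenever a prior exists.

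\begin{example} \label{ex:dirac}
Let $\beta_\mu = \mathcal{N}(\mu, 1)$ and $r(\mu) = \mu^2/2 + \beta_\mu(0)$. The hypotheses of \citet[Theorem 1]{wco} hold, and deconvolution gives the log-prior $-\theta^2/2 - \delta_0$ up to a constant. This is not a function, so by Corollary~\ref{cor:tempered} no prior exists. However, $R(\rho) = \KL(\beta_\rho \| \mathcal{N}(0,1)) + \beta_\rho(0) \geq 0$. Thus Condition~\ref{cond:ii} cannot be weakened to a lower bound on $R$.
\end{example}

\subsection{Gamma Family with \texorpdfstring{$\mathcal{L}^1$}{L1} Penalty} \label{sec:gamma}

\citet[Proposition 2]{wco} show that, for Schwartz families, the $\mathcal{L}^1$ penalty has no prior with a tempered logarithm. Rougher families behave differently. For $k > 0$, let $g_k(x) = x^{k-1} e^{-x} \mathbf{1}_{x > 0} / \Gamma(k)$, and let $\beta_\mu = g_k(\cdot - \mu)$ for $\mu \in \R$. Since $\F g_k(\xi) = (1 + i\xi)^{-k}$, Proposition~\ref{prop:transl} applies.

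\begin{proposition} \label{prop:gamma}
The penalty $r(\mu) = |\mu|$ is Bayesian if and only if $k < 2$.
\end{proposition}

\begin{proof}
Let $D$ denote differentiation, and consider the measure
\begin{align*}
W = (1 - D)^2 |t| = (|t| - 2 \operatorname{sign} t) \dd t + 2\delta_0.
\end{align*}
Since $(1 + D)^2 g_2 = \delta_0$, we have $\int g_2(t - \mu) \, W(\mathrm{d}t) = |\mu|$. For $k < 2$, define the function $V(\theta) = \int g_{2-k}(t - \theta) \, W(\mathrm{d}t)$. As $g_k * g_{2-k} = g_2$, we get $\int V \beta_\mu = |\mu|$. Also $V(\theta) \geq |\theta| - 4$. So $e^{-V}$ can be normalized, and is the required prior.

For $k \geq 2$ and $0 < h \leq 1/2$, let $\rho_h = (2\delta_0 - \delta_h - \delta_{-h})/h$. Then $\rho_h(\R) = 0$ and $\int r \dd\rho_h = -2$. The function $g_k$ is Lipschitz, and $|g_k'(x)| \leq C_k (1 + x)^{k-1} e^{-x}$ for $x > 0$. Hence $|\beta_{\rho_h}| \leq C \beta_{-1}$ for some $C$ independent of $h$, and $\beta_{\rho_h} \to 0$ a.e.\ as $h \to 0$. So $\delta_{-1} + \rho_h/(2C)$ belongs to $\Pc$, and its mixture lies between $\frac12 \beta_{-1}$ and $\frac32 \beta_{-1}$. By dominated convergence, this mixture tends to $\beta_{-1}$ in $L^1$ and in entropy. Its extended penalty tends to $r(-1) - 1/C$, which violates Condition~\ref{cond:ii}.
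\end{proof}

\section{Computing the Penalty Factor} \label{sec:factor}

In practice, the penalty in Eqn.~\eqref{eq:loss} is multiplied by a factor $\lambda$. In the setting of Section~\ref{sec:transl}, two shapes are enough to determine the only Bayesian candidate for this factor.

\begin{proposition} \label{prop:factor}
Let $\nu$ and $\nu'$ be two shapes with different entropies, both satisfying \eqref{eq:G}. Then $\lambda r$ is Bayesian for at most one $\lambda \in \R$. If such a $\lambda$ exists, then
\begin{align*}
\lambda = \frac{\Ent(\beta_{0,\nu'}) - \Ent(\beta_{0,\nu})}{\mathbb{E}_{\mu \sim \beta_{0,\nu'}} r_\nu(\mu) - \mathbb{E}_{\mu \sim \beta_{0,\nu}} r_{\nu'}(\mu)} .
\end{align*}
\end{proposition}

\begin{proof}
Average the identity $\lambda r_\nu(\mu) + K + \Ent(\beta_{0,\nu}) = -\int \beta_{\mu,\nu} \ln \alpha$ over $\mu \sim \beta_{0,\nu'}$. Lemma~\ref{lem} and \eqref{eq:G} justify Fubini's theorem, and the right-hand side becomes $-\int (\beta_{0,\nu} * \beta_{0,\nu'}) \ln \alpha$. This is symmetric in $\nu$ and $\nu'$. Exchange them and subtract. The denominator is nonzero because the entropies differ.
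\end{proof}

In particular, take the family $\mathcal{N}(\mu, \sigma^2)$ with trainable $\sigma$, and a Gaussian prior $\alpha$. For $\lambda \neq 1$, the tempered penalty $\lambda \, \KL(\beta_{\mu,\sigma} \| \alpha)$, discussed by \citet{wenzel}, comes from no prior. Its identification with a rescaled Gaussian prior in \citet[Section 6.2]{wco} is thus valid only when $\sigma$ is held fixed.

\section{Discussion} \label{sec:discussion}

\paragraph{Role of Assumption~\ref{assum}.}
Continuity almost everywhere is used only to show that the measure $m$ is singular. Condition~\ref{cond:b} cannot be dropped from Corollary~\ref{cor:main}. Indeed, for countable $U$ and $\M = \M_0$, each $R(\rho)$ is continuous in $r$, so Condition~\ref{cond:ii} defines a Borel set of penalties. By Proposition~\ref{prop:borel}, the Bayesian penalties need not form such a set.

\paragraph{Tails of the family and growth of the penalty.}
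Propositions~\ref{prop:exp} and~\ref{prop:locscale} impose nothing on the penalty. For other translation-invariant families, we verify Assumption~\ref{assum} only under \eqref{eq:G}, which matches the moments of the family with the growth of the penalty. When \eqref{eq:G} fails, or when all shapes share a Fourier zero, Theorem~\ref{thm:general} still characterizes existence.

\paragraph{Improper priors.}
Our statements concern proper priors. Let $W$ be a finite function that is integrable under every $\beta_u$. Then $r$ comes from a possibly improper prior $\alpha$ with $\int \alpha e^{-W} < \infty$ exactly when $r(u) + \int W \beta_u$ is Bayesian, so the same criteria can be applied to this modified penalty.

\paragraph{Finitely many evaluations.}
Given the values of $r$ at finitely many points, minimizing $R$ over the corresponding mixtures is a finite-dimensional convex problem. If $r$ is Bayesian, Eqn.~\eqref{eq:gap} shows that this selects the mixture closest to the prior in $\KL$-divergence. We do not give a rate in terms of the number of points.

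\section{Conclusion}

The equivalence between penalties and priors in VI does not depend on translation invariance or on smoothness. For the usual families, a penalty is Bayesian exactly when its extension to signed mixtures is lower semicontinuous, and minimizing this extension yields the prior. For every other family, a clipped version of the same convex problem characterizes the Bayesian penalties and constructs a prior.

\end{document}
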